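# A Simpler Proof of the Node-Cut Facet Characterization for the Refueling Station Location Problem with Routing

Claude

*Autonomous unpublished manuscript*

In the refueling station location problem with routing (RSLP-R), at most $p$ stations are placed in a road network to serve range-limited vehicles whose drivers accept bounded detours. Arslan, Karaşan, Mahjoub, and Yaman (2019) modeled the problem with node-cut inequalities and determined which minimal cuts give facets, assuming that each demand can be served on its own with at most $p$ stations. We give a simpler proof under the same assumption. Once one dependent variable is dropped, any solution on the face of a node-cut inequality can be reduced to zero one coordinate at a time without leaving the face. The dimension of the face is therefore the number of remaining variables that do not vanish on it. This count gives necessity and sufficiency together, with no affinely independent family to verify and no dominating inequality to find. It also gives the exact dimension of the face for every node-cut, minimal or not.

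## 1. Introduction

Our aim in this note is to simplify the polyhedral analysis of the refueling station location problem with routing (RSLP-R). The problem asks where a limited number of stations should be built so that as much traffic as possible can reach its destination without running out of fuel or making too long a detour.

Kuby and Lim (2005) introduced flow refueling with one fixed path for each origin-destination pair, and MirHassani and Ebrazi (2013) recast it on a network whose arcs join consecutive refueling stops. Kim and Kuby (2012) allowed detours, and Yıldız, Arslan, and Karaşan (2016) solved this version by branch-and-price. A formulation based on length-bounded node-cuts was then found independently by Arslan et al. (2019) and Göpfert and Bock (2019). Nordlund, Tassiulas, and Lange (2023) extended it to capacitated stations.

Two studies are closest to ours. The main polyhedral result of Arslan et al. (2019), their Proposition 6, characterizes the minimal node-cuts that define facets. They prove sufficiency by listing affinely independent solutions and necessity by exhibiting a stronger valid inequality. Sugishita, Carvalho, and Atallah (2024, Proposition 4(iii)) treat a single demand without a budget, also by listing affinely independent solutions, and refer to Arslan et al. for the general case. We know of no other proof of the full statement.

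Our argument uses *accessibility*, a notion from the theory of greedoids (Korte, Lovász, and Schrader 1991). Obtaining unit vectors as differences of tight solutions is a standard device (Nemhauser and Wolsey 1988), and we claim no novelty for the elementary Lemma 1 below. Testing whether a variable can equal one in a tight solution is likewise familiar from sequential lifting (Padberg 1973).

Our contribution is to observe that the solutions on a node-cut face form an accessible set after one coordinate is deleted, whether or not the face is a facet. The characterization then follows from a count of variables. In the following, we set up the model, state the results, and compare the argument with the earlier one.

## 2. Definitions, Formulation and Polyhedral Analysis

Let $N$ be the node set of a road network with shortest path distances $\delta_{ij}$, and let $Q$ be a finite set of demands. Demand $q$ has origin $o_q$, destination $d_q$, volume $f_q$, vehicle range $r_q$ and maximum trip length $\lambda_q$.

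We use the transformed graph $G_q$ of Arslan et al. (2019). Its nodes are a source $s_q$, a sink $t_q$ and the members of $V_q=\{i\in N:\delta_{o_qi}+\delta_{id_q}\le\lambda_q\}$. For $i,j\in V_q$, it has

- an arc $(s_q,j)$ of length $\delta_{o_qj}$ if $\delta_{o_qj}\le r_q/2$,
- an arc $(i,t_q)$ of length $\delta_{id_q}$ if $\delta_{id_q}\le r_q/2$,
- an arc $(i,j)$ of length $\delta_{ij}$ if $i\ne j$ and $\delta_{ij}\le r_q$.

Let $\mathcal P_q$ consist of the directed $s_q$–$t_q$ paths of length at most $\lambda_q$. Write $N(\pi)$ for the set of internal nodes of a path $\pi$. For an integer budget $p\ge1$, put
$$\mathcal P'_q=\{\pi\in\mathcal P_q:|N(\pi)|\le p\}.$$
Like Arslan et al., we assume throughout that $|N|\ge2$ and that $\mathcal P'_q\ne\emptyset$ for every $q\in Q$. A demand with $\mathcal P'_q=\emptyset$ can never be served and may be discarded.

**Definition 1.** A set $S\subseteq V_q$ is a *$q$-node-cut* for a family of paths in $G_q$ if it meets $N(\pi)$ for every path $\pi$ of the family. It is *minimal* if none of its proper subsets does so, or equivalently, if no single node can be removed from it.

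### 2.1. Natural Formulation

Node $i$ is *open* if its location variable $x_i$ equals 1, and demand $q$ is *covered* if its cover variable $y_q$ equals 1. Write $x(S)=\sum_{i\in S}x_i$, and let $\Gamma_q$ be the family of $q$-node-cuts for $\mathcal P_q$. The model is

$$
\begin{aligned}
\max\quad&\sum_{q\in Q}f_qy_q &&&(1)\\
\text{s.t.}\quad&x(N)\le p,&&&(2)\\
&y_q\le x(S)&&\forall q\in Q,\ S\in\Gamma_q,&(3)\\
&x\in\{0,1\}^N,\ y\in\{0,1\}^Q.&&&(4)
\end{aligned}
$$

We denote its set of solutions by $\mathcal X$, and call a path *open* if all its internal nodes are open. An open path in $\mathcal P_q$ puts an open node in every cut of $\Gamma_q$. If $\mathcal P_q$ has no open path, the closed nodes of $V_q$ form a cut and force $y_q=0$. Under (2), every open path of $\mathcal P_q$ lies in $\mathcal P'_q$. Hence:

> $(*)$ A binary vector $(x,y)$ is in $\mathcal X$ if and only if at most $p$ nodes are open and every covered demand $q$ has an open path in $\mathcal P'_q$.

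### 2.2. Polyhedral Analysis

We state the results here and prove them in the Appendix. The main result is Proposition 3, whose proof does not use Proposition 2.

**Definition 2.** To *switch off* a coordinate is to change it from 1 to 0. A nonempty set $Z\subseteq\{0,1\}^d$ is *accessible* if every nonzero member has a coordinate that can be switched off without leaving $Z$. A coordinate is *active* on $Z$ if it equals 1 in some member of $Z$.

**LEMMA 1.** *If $Z$ is accessible, then $\dim\operatorname{conv}(Z)$ is the number of coordinates active on $Z$.*

The first two propositions recover Propositions 1–5 of Arslan et al. (2019).

**PROPOSITION 1.** *$\dim\operatorname{conv}(\mathcal X)=|N|+|Q|$.*

**PROPOSITION 2.** *The following hold for $\operatorname{conv}(\mathcal X)$.*

*(i) Every inequality $y_q\ge0$ defines a facet.*

*(ii) $x_i\ge0$ defines a facet if and only if every demand $q$ has a path $\pi\in\mathcal P'_q$ with $i\notin N(\pi)$.*

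*(iii) $x_i\le1$ defines a facet if and only if $p\ge2$ and every demand $q$ has a path $\pi\in\mathcal P'_q$ with $|N(\pi)\cup\{i\}|\le p$.*

*(iv) $x(N)\le p$ defines a facet if and only if $p<|N|$.*

Now fix $q\in Q$ and a $q$-node-cut $S$ for $\mathcal P'_q$. Call a node $i\in S$ *redundant* if $S\setminus\{i\}$ is still such a cut, that is, if no path of $\mathcal P'_q$ meets $S$ in exactly $\{i\}$. Call a demand $\hat q\ne q$ *compatible* if at least one of the following conditions of Arslan et al. holds, and *incompatible* otherwise:

**(a)** some path $\hat\pi\in\mathcal P'_{\hat q}$ has $N(\hat\pi)\cap S=\emptyset$;

**(b)** there are $i\in S$, $\pi\in\mathcal P'_q$ and $\hat\pi\in\mathcal P'_{\hat q}$ with $N(\pi)\cap S=N(\hat\pi)\cap S=\{i\}$ and $|N(\pi)\cup N(\hat\pi)|\le p$.

**PROPOSITION 3.** *Let $S$ be a $q$-node-cut for $\mathcal P'_q$ with $k$ redundant nodes and $\ell$ incompatible demands. Then $y_q\le x(S)$ is valid for $\operatorname{conv}(\mathcal X)$ and defines a face of dimension*
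$$|N|+|Q|-1-k-\ell.$$
*In particular, it defines a facet if and only if $S$ is minimal for $\mathcal P'_q$ and every $\hat q\in Q\setminus\{q\}$ satisfies (a) or (b).*

For minimal $S$, the last sentence is Proposition 6 of Arslan et al. (2019).

As an example, take a star with center $0$, leaves $1,\dots,m$ and two-way roads of unit length. For each leaf $j$, a demand travels from $0$ to $j$ with range 1 and maximum trip length 1, so its only path has internal nodes $\{0,j\}$. Let $q$ be any demand and $S=\{0\}$. If $p\ge3$, every other demand satisfies (b), and $y_q\le x_0$ defines a facet, of dimension $2m$. If $p=2$, the other $m-1$ demands are incompatible, and the face has dimension $m+1$.

## 3. Comparison with the Earlier Proof

The proof of Arslan et al. (2019) is already elementary, but it consists of two separate arguments. For sufficiency, it assembles $|N|+|Q|$ solutions of five types, which must be jointly affinely independent. For necessity, it introduces the inequality $y_q+y_{\hat q}\le x(S)$, which must be valid and must dominate the original one. The independence and the validity are correct, but their verification is left to the reader.

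In our proof, the geometry of both directions comes from one order of switching off: the other demands first, then the open node of $S$ together with $q$, then the other nodes. This step uses neither minimality nor conditions (a) and (b). What remains is to ask, for each variable separately, whether it can equal 1 on the face, and $(*)$ answers this directly. The witnesses for the positive answers are the solutions that Arslan et al. use, but here no relation among them has to be checked. The negative answers give necessity and also measure how far the face is from being a facet.

## 4. Conclusions

For instances in which each demand can be served on its own within the budget, we have obtained the facet characterization of the node-cut inequalities from an exact formula for the dimension of their faces. The proofs use a path only through its set of internal nodes. They therefore apply unchanged when the admissible paths are specified in another way, for instance by a bound on the number of refueling stops.

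## Appendix. Proofs of the Results in Section 2.2

**Proof of Lemma 1.** Repeated switching off leads from any $z\in Z$ to $0$ within $Z$. The consecutive differences are the unit vectors of the coordinates where $z$ equals 1. So the affine hull of $Z$ is a linear space containing the unit vector of every active coordinate. All other coordinates vanish on $Z$. □

**Proof of Proposition 1.** The set $\mathcal X$ is accessible: switch off the cover variables first and the location variables afterwards. Every $x_i$ is active because $p\ge1$, and every $y_q$ is active because $\mathcal P'_q\ne\emptyset$. Apply Lemma 1. □

**Proof of Proposition 2.** For (i)–(iii), take the solutions in which the variable is at its bound, and delete that coordinate. The order used for Proposition 1 shows that the resulting set is accessible. Thus the face is a facet exactly when all remaining variables are active.

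With $y_q=0$, they all are. With $x_i=0$, every other $x_j$ is active, and $y_q$ is active exactly when some path of $\mathcal P'_q$ avoids $i$. With $x_i=1$, the other location variables, of which there is at least one, are active exactly when $p\ge2$. In that face, $y_q$ is active exactly when $|N(\pi)\cup\{i\}|\le p$ for some $\pi\in\mathcal P'_q$.

For (iv), if $p\ge|N|$, then the face is empty or $x$ is constant on it, so its dimension is at most $|Q|\le|N|+|Q|-2$. Suppose that $p<|N|$. Exchanging an open node for a closed one in tight solutions with $y=0$ gives the difference of any two unit vectors of $\mathbb R^N$ as a direction of the face. Opening $p$ nodes that include the internal nodes of a path of $\mathcal P'_q$ allows both values of $y_q$, which gives the unit direction of $y_q$. These directions span a space of dimension $|N|-1+|Q|$. □

**Proof of Proposition 3.** The inequality is valid by $(*)$, since an open path of $\mathcal P'_q$ meets $S$. Let $T$ be the set of solutions with $y_q=x(S)$, and note that $0\in T$. In a member of $T$, either no node of $S$ is open and $q$ is uncovered, or exactly one node of $S$ is open and $q$ is covered.

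On $T$, the variable $y_q$ is a linear function of the others, so deleting this coordinate preserves dimension. The resulting set is accessible. Indeed, first switch off the variables $y_{\hat q}$, $\hat q\ne q$, one by one. Next switch off the open node of $S$, if there is one, together with the deleted coordinate $y_q$. Then switch off the other open nodes one by one. By $(*)$, every step stays in $T$. By Lemma 1, the dimension of the face is the number of variables other than $y_q$ that are active on $T$.

We read these variables off $(*)$.

- For $i\notin S$, the variable $x_i$ is active: open $i$ alone and cover nothing.
- If $x_i=1$ in a member of $T$ and $i\in S$, then $q$ has an open path, which meets $S$ in exactly $\{i\}$. So $i$ is not redundant.
- If $y_{\hat q}=1$ in a member of $T$, then $\hat q$ has an open path. Either this path misses $S$, which is (a), or it contains the only open node of $S$. In the second case $q$ also has an open path through that node, and at most $p$ nodes are open, which gives (b). So $\hat q$ is compatible.

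Conversely, suppose that $i\in S$ is not redundant or that $\hat q$ is compatible, and take the path or pair of paths that shows it. Opening just their internal nodes and covering just their demands gives a member of $T$ with $x_i=1$ or $y_{\hat q}=1$, respectively.

Thus exactly $k+\ell$ of the $|N|+|Q|-1$ variables are inactive, which proves the formula. By Proposition 1, the face is a facet if and only if $k=\ell=0$. □
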